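# Equivalence and Inclusion of Model Structures under Unknown Misclassification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two structures of compositional models, or two Bayesian network graphs, are equivalent when they induce the same conditional independencies. These independencies are generally lost when the variables are recorded with errors. We compare structures by the sets of distributions that their records can have. All variables have the same number $d\ge 2$ of values. Each is recorded once, on the same scale, through its own unknown stochastic matrix, and the errors are independent given the true values.

We solve the *equivalence problem* in this setting. Two structures give the same set of recorded distributions exactly when they are equivalent up to exchanging leaves with their neighbours. We also solve the *inclusion problem* when the included structure has no isolated variable, by a polynomial-time test and by local transformations. The criteria do not depend on $d$, cover binary variables, and extend to ancestral graphs, which describe hidden common causes and selection. With isolated variables, inclusion is NP-hard for $d=2$, and it is undecidable whether it holds for some $d$.

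*Keywords:* Equivalence problem, inclusion problem, compositional model, ancestral graph, misclassification

## 1. Introduction

A multidimensional distribution is usually handled by assembling it from low-dimensional pieces. Bayesian networks use conditional distributions for this purpose, and compositional models [1] use unconditional ones. In both cases the arrangement of the pieces, the *structure*, imposes conditional independencies on the result.

Before a structure is chosen from data, one should know which structures the data can tell apart. The *equivalence problem* asks when two structures describe the same distributions. Verma and Pearl [2] solved it for Bayesian networks. Kratochvíl [3] found invariants of equivalent compositional structures, among them the non-trivial sets and the core, and the non-trivial sets are a complete invariant [4, 5]. The *inclusion problem* [6] asks when one structure describes everything that another does. Chickering [7] solved it by local transformations.

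These results concern the true values of the variables. A diagnosis or an answer in a questionnaire may be recorded wrongly, and conditioning on a wrong record does not separate the variables that the true value separates. If the error rates are unknown, a wrong structure may therefore explain the data by attributing its failures to errors. Both problems must then be posed again, for the distributions of the records.

For trees the situation is understood. Katiyar, Shah and Caramanis [8] showed that a tree-structured Ising model with noise is determined up to exchanging leaves with their neighbours. Casanellas, Garrote-López and Zwiernik [9] extended this, under non-degeneracy conditions, to general error matrices and any common number of values. The results we know for general directed graphs with unknown errors assume linear equations [10, 11] or several measurements of each unobserved variable [12].

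This paper makes three contributions, all for variables with a common number $d\ge2$ of values.

1. For a graph without isolated variables, we determine exactly which independence statements its recorded distributions can refute (Theorem 3.10). This solves the inclusion problem for such graphs. For structures it also gives a counterpart of Chickering's theorem (Theorem 3.13).
2. We show that with isolated variables the inclusion problem contains network coding (Theorem 3.14).
3. We solve the equivalence problem, with isolated variables allowed (Theorem 4.1).

Theorems 3.10 and 4.1 hold for all ancestral graphs [13], and thus also for undirected graphs and in the presence of hidden common causes. The theorems compare whole sets of distributions. They do not say that almost every single distribution identifies its structure; see Remark 4.3.

## 2. Notation

Let $N$ be a finite non-empty set of variables. Each variable takes values in $\mathbb Z_d=\{0,\dots,d-1\}$, where $d\ge 2$. Addition modulo $d$ is only a tool in the proofs. We write $x$ for a configuration of all variables, $x_U$ for its restriction to $U$, and $\pi^{\downarrow U}$ for a marginal of a distribution $\pi$. The symbol $[\,\cdot\,]$ is $1$ if the enclosed condition holds and $0$ otherwise.

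A *statement* is a triplet $\langle U,V|Z\rangle$ of disjoint subsets of $N$ with $U,V\neq\emptyset$. It holds in $\pi$ if $U$ and $V$ are conditionally independent given $Z$. In particular, $\langle u,v|Z\rangle$ holds exactly when all the matrices $\pi^{\downarrow\{u,v\}\cup Z}(\cdot,\cdot,x_Z)$ have rank at most one. For a set $\mathcal I$ of statements, $\mathcal M(\mathcal I)$ is the compact set of distributions in which they all hold. Zero probabilities are allowed.

### 2.1. Structures

A *structure* is a sequence $\mathcal P=K_1,\dots,K_n$ of sets, called *columns*, with union $N$. A variable is *new* in the first column that contains it. A compositional model with structure $\mathcal P$ is a product of conditional distributions, one for the new variables of each column given the rest of that column.

Order the new variables within each column. Give each of them as parents the old variables of that column and the preceding new ones. This turns $\mathcal P$ into an acyclic directed graph (dag), which we also denote by $\mathcal P$. Every dag arises in this way, and the compositional models with structure $\mathcal P$ are exactly the Bayesian networks with this dag [1].

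A set is *non-trivial* in $\mathcal P$ if it lies in some column and contains a new variable of that column. Two structures are equivalent if and only if they have the same non-trivial sets [3, 4, 5]. The maximal non-trivial sets form the *strong core*.

### 2.2. Induced models

An *ancestral graph* $\mathcal G$ has at most one edge between two variables, of the form $u\to v$, $u\leftrightarrow v$ or $u-v$. The ends of $u\leftrightarrow v$ are *spouses*. Three conditions are required:

- there is no directed cycle;
- no variable is an ancestor of its spouse;
- there is no arrowhead at an end of an undirected edge.

Every variable counts as its own ancestor. Dags and undirected graphs are ancestral.

An inner variable of a path is a *collider* if both its edges on the path have an arrowhead at it. The other variables of the path, including its ends, are *non-colliders*. A path is *active given* $Z$ if no non-collider is in $Z$ and every collider is an ancestor of a variable in $Z$.

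The *induced model* $\mathcal I(\mathcal G)$ consists of the statements $\langle U,V|Z\rangle$ for which no path from $U$ to $V$ is active given $Z$. Graphs with the same induced model are *equivalent*. We put $\mathcal M(\mathcal G)=\mathcal M(\mathcal I(\mathcal G))$. For a structure this is the set of its compositional models.

We use the following consequence of the canonical dag construction in [13, Section 6].

**Theorem 2.1.** *Generate the variables of an ancestral graph $\mathcal G$ as follows.*

1. *The variables without arrowheads have a joint distribution proportional to a product of positive factors on single variables and on undirected edges.*
2. *Independently, each bidirected edge carries its own finite-valued hidden variable.*
3. *Each remaining variable is drawn given its parents and the hidden variables on its bidirected edges.*

*Then the distribution of the variables in $N$ belongs to $\mathcal M(\mathcal G)$.*

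### 2.3. Misclassification

A *channel* for $v$ is a non-negative $d\times d$ matrix $C_v$ whose columns sum to one. Its entry $C_v(i,j)$ is the probability of recording $i$ when the true value is $j$. A family $C=(C_v)_{v\in N}$ turns $\pi$ into the *recorded distribution*

$$(C\pi)(x)=\sum_{x'}\pi(x')\prod_{v\in N}C_v(x_v,x'_v).$$

**Definition 2.2.** The *recorded model* $\mathcal R(\mathcal I)$ is the set of all $C\pi$ with $\pi\in\mathcal M(\mathcal I)$ and arbitrary channels $C$. We put $\mathcal R(\mathcal G)=\mathcal R(\mathcal I(\mathcal G))$.

Recorded models are compact. The channels need not be invertible or close to the identity, but some recorded distributions force them to be so.

**Definition 2.3.** Consider a sequence of distributions $\kappa_m$ and a variable $v$. Let $L_v$ be the set of all limits of conditional distributions of $v$ given a fixed configuration of the other variables, where this configuration has positive probability under every $\kappa_m$. The variable $v$ is *regular* if $L_v$ spans $\mathbb R^d$. It is *anchored* if $L_v$ contains all $d$ point masses.

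The probabilities of the conditioning configurations may tend to zero.

**Lemma 2.4.** *Let $\kappa_m=C^{(m)}\pi_m$ and $C^{(m)}\to C$. If $v$ is regular, then $C_v$ is invertible. If $v$ is anchored, then $C_v$ is a permutation matrix.*

*Proof.* Given the other records, the distribution of the record of $v$ is a convex combination of the columns of $C_v^{(m)}$. Hence $L_v$ lies in the convex hull of the columns of $C_v$, which proves the first claim. A point mass is an extreme point of the simplex, so it lies in this hull only if it is one of the columns. This proves the second claim. □

Anchoring is a limiting form of the separability condition used in non-negative matrix factorisation [14].

## 3. Inclusion problem

We ask when $\mathcal R(\mathcal G)\subseteq\mathcal R(\mathcal G')$. We first describe inclusions that arise because a variable can be regarded as a second record of another one. We then show that there are no others unless $\mathcal G$ has isolated variables.

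### 3.1. Bunches

**Definition 3.1.** Two distinct variables are *neighbours* in $\mathcal G$ if they are joined by an edge, or by a path whose inner variables are all colliders. A variable with no neighbour is *isolated*. A variable with exactly one neighbour is a *leaf*.

A *bunch* consists either of a non-leaf, called its *centre*, together with all leaves adjacent to it, or of two adjacent leaves, one of which is chosen as the centre. The bunches partition $N$. We write $v^\circ$ for the centre of the bunch of $v$, and $U^\circ=\{u^\circ:u\in U\}$. The *contracted graph* $\mathcal G^\circ$ is the subgraph induced by the centres.

In a structure, two variables are neighbours if they share a column of the strong core. Thus $u\to w\leftarrow v$ has no leaves. The contraction is performed only once, so $\mathcal G^\circ$ may itself have leaves.

Three facts follow directly from the definition.

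- **(B1)** A leaf is never an inner variable of a path. Hence a statement about centres belongs to $\mathcal I(\mathcal G)$ if and only if it belongs to $\mathcal I(\mathcal G^\circ)$.
- **(B2)** The neighbour $t$ of a leaf $w$ is a non-collider on every path from $w$. Hence $t$ separates $w$ from all other variables.
- **(B3)** A non-isolated variable that forms a bunch by itself has at least two neighbours in $\mathcal G^\circ$.

**Definition 3.2.** A statement $\langle U,V|Z\rangle$ *survives* in $\mathcal G$ if the sets $U^\circ\setminus Z^\circ$ and $V^\circ\setminus Z^\circ$ are disjoint and no path between them in $\mathcal G^\circ$ is active given $Z^\circ$. Either set may be empty.

For dags, this is the separation criterion with deterministic variables of [15], applied when each leaf is a copy of its centre.

**Example 3.3.** The star $\mathcal P=\{t,u\},\{t,v\},\{t,w\}$ has a single bunch. Every statement with $Z\ne\emptyset$ survives in it. The chain $\mathcal P'=\{u,t\},\{t,w\},\{w,v\}$ has bunches $\{u,t\}$ and $\{w,v\}$. The statement $\langle w,v|t\rangle\in\mathcal I(\mathcal P)$ does not survive in $\mathcal P'$.

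Theorem 3.10 will show that $\mathcal R(\mathcal P)$ is a proper subset of $\mathcal R(\mathcal P')$. Without errors, neither model includes the other.

For a distribution $\pi$ of the centres, let $\pi^+$ be its extension to $N$ in which $x_v=x_{v^\circ}$ for all $v$.

**Lemma 3.4.** *If $\pi\in\mathcal M(\mathcal G^\circ)$, then every surviving statement holds in $\pi^+$, and $\pi^+\in\mathcal M(\mathcal G)$. Moreover,*

$$\mathcal R(\mathcal G)=\{C\pi^+:\ \pi\in\mathcal M(\mathcal G^\circ),\ C\text{ arbitrary}\}.$$

*Proof.* Under $\pi^+$, the values $x_Z$ and $x_{Z^\circ}$ determine each other. Given them, $x_U$ and $x_V$ are functions of the variables in $U^\circ\setminus Z^\circ$ and $V^\circ\setminus Z^\circ$, respectively. This proves the first claim.

For the second claim, we show that a statement $\langle U,V|Z\rangle$ that does not survive is not in $\mathcal I(\mathcal G)$. There are $u\in U$ and $v\in V$ whose centres lie outside $Z^\circ$ and are equal or joined in $\mathcal G^\circ$ by a path active given $Z^\circ$. Extend this path to $u$ and $v$. By (B2) no new collider appears, and no non-collider is in $Z$.

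Each collider is an ancestor in $\mathcal G^\circ$ of some $z^\circ$ with $z\in Z$, so $z^\circ$ has an arrowhead in $\mathcal G^\circ$. Suppose $z\ne z^\circ$. The edge between them cannot be undirected. It cannot have an arrowhead at $z^\circ$ either, because $z$ would then have a second neighbour. Hence it is $z^\circ\to z$. So every collider is an ancestor of a variable in $Z$, and the path is active given $Z$.

It remains to prove the inclusion $\subseteq$ in the displayed formula. Let $\rho\in\mathcal M(\mathcal G)$ and let $\pi$ be its marginal on the centres. By (B1), $\pi\in\mathcal M(\mathcal G^\circ)$. By (B2), $\rho$ is the product of $\pi$ and the conditional distributions $\rho(x_w|x_{w^\circ})$ of the non-centres. Thus $\rho$ is obtained from $\pi^+$ by channels, and a product of channels is a channel. □

### 3.2. Equations along an active path

To refute a statement that does not survive, we need a distribution that violates it in a way that no choice of channels can explain.

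**Example 3.5.** Let $d=2$ and consider the following structure. In its persegram a box marks a new variable and a bullet marks an old one.

| | $K_1$ | $K_2$ | $K_3$ | $K_4$ |
|---|---|---|---|---|
| $w$ | ■ | ● | ● | |
| $a$ | | ■ | | ● |
| $b$ | | | ■ | ● |
| $c$ | | | | ■ |

Let $x_w$ be uniform. Let $x_a=x_w$ with probability $2/3$, let $x_b=x_w$ with probability $1/3$, and put $x_c=x_a+x_b$. Suppose this is the record of a distribution in which $\langle a,b|\{c,w\}\rangle$ holds.

By Lemma 2.4, $C_c$ is a permutation matrix and $C_w$ is invertible. For $x_c=0$ and either value of $x_w$, the table of $(x_a,x_b)$ is the same multiple of the identity matrix. After $C_w$ is undone, one of the two tables still has rank two. This is a contradiction.

We generalise this example. Its starting point is the classical use of copies and parities along an active path [16]. The additional task is to control the channels of all conditioning variables at once, including those that are far from the path.

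In this subsection and the next, fix an ancestral graph $\mathcal H$, a set $S$ of its variables, and variables $a,b\notin S$ joined by a path active given $S$. We allow $a=b$, with a path of length zero. The next lemma is standard, and we include its proof.

**Lemma 3.6.** *There are an active path $\gamma$ from $a$ to $b$ and, for each collider $c$ on it, a directed path $\delta_c$ from $c$ to $S$, such that the paths $\delta_c$ are pairwise disjoint and $\delta_c$ meets $\gamma$ only in $c$.*

*Proof.* Choose the paths to minimise $\sum_c(1+\text{length}(\delta_c))$. Then only the last variable of $\delta_c$ lies in $S$.

Suppose $\delta_c$ meets $\gamma$ again, first at $w$. Replace the part of $\gamma$ between $c$ and $w$ by the corresponding part of $\delta_c$. Now $c$ is a non-collider outside $S$. If $w$ is a non-collider on the new path, it was one on $\gamma$. If it is a collider, it reaches $S$ along the rest of $\delta_c$. The new path is active and the sum is smaller, a contradiction.

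Suppose next that $\delta_c$ meets $\delta_{c'}$, first at $w$. Replacing the part of $\gamma$ between $c$ and $c'$ by $c\to\dots\to w\leftarrow\dots\leftarrow c'$ again gives an active path with a smaller sum. □

Fix such paths. Let $X$ be the set of non-colliders of $\gamma$, so that $a,b\in X$ and $X\cap S=\emptyset$. Let $\mathbf 1_X$ be the configuration equal to $1$ on $X$ and $0$ elsewhere.

**Definition 3.7.** An *equation* is a signed sum $\ell(x)$ of distinct variables, together with a subset $D$ of these variables, called its *base*. One of the following must hold.

- The base $D$ is non-empty and connected by bidirected edges within $D$. Every other variable of $\ell$ is a parent of a variable in $D$.
- The base is empty and $\ell=x_u-x_v$ for an undirected edge $u-v$.

A *system* is a set of equations with pairwise disjoint bases such that:

- **(S1)** every equation vanishes at $\mathbf 1_X$;
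- **(S2)** if all equations vanish at $x$ and $x_S=0$, then $x$ is constant on $X$.

A variable in no base is *free*. A variable of $S$ that occurs in no equation is *missing*.

There is a system in which every equation has at least two variables. To see this, take two consecutive non-colliders $u,u'$ of $\gamma$, with colliders $c_1,\dots,c_m$ between them, where $m\ge0$. Use the equation

$$x_u-x_{u'}+x_{c_1}+\dots+x_{c_m}.$$

Its base consists of the variables that have an arrowhead on this part of $\gamma$. For each edge $u\to v$ of each $\delta_c$, use $x_v-x_u$ with base $\{v\}$.

A non-collider has at most one arrowhead on $\gamma$, so the bases are disjoint by Lemma 3.6. Condition (S1) is clear. If the equations vanish and $x_S=0$, then all colliders have value $0$, which gives (S2).

Among the systems whose equations all have at least two variables, choose one with the fewest missing variables.

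**Lemma 3.8.** *Let $s$ be missing in this system.*

1. *Every child and every spouse of $s$ is free.*
2. *Every variable adjacent to $s$ lies in $X$.*
3. *There is at most one arrowhead at $s$.*
4. *A child or spouse of $s$ has no parent in $X$ and no free spouse in $X$.*

*Proof.* If a claim fails, we make $s$ occur without removing any variable from an equation. This contradicts the choice of the system. Note that $s$ is free.

1. If a child or spouse of $s$ lies in a base, add $x_s$ to the corresponding equation. In the case of a spouse, also add $s$ to the base.
2. If $u\notin X$ is adjacent to $s$, add the equation $x_s-x_u$. Its base consists of the ends at which this edge has an arrowhead. They are free by claim 1.
3. If the edges from $u$ and $u'$ both have arrowheads at $s$, then $u,u'\in X$. Add $x_s+x_u-x_{u'}$. Its base consists of $s$ and those of $u,u'$ that are spouses of $s$.
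4. Let $y$ be a child or spouse of $s$, and let $u\in X$ be a parent or free spouse of $y$. Add $x_y-x_u+x_s$. Its base consists of $y$ and those of $u,s$ that are spouses of $y$.

In every case the bases remain disjoint and (S1) holds. Condition (S2) is preserved both by adding an equation and by adding a variable of $S$ to an equation. □

### 3.3. Witness distributions

**Proposition 3.9.** *Let $T\subseteq S$ consist of variables with at least two neighbours in $\mathcal H$. There are a set $W\subseteq T$ and strictly positive distributions $\pi_\varepsilon\in\mathcal M(\mathcal H)$ converging to a distribution $\pi_0$ as $\varepsilon\to0$, such that:*

1. *along every sequence $\varepsilon\to0$, the variables of $T\setminus W$ are anchored and those of $W$ are regular;*
2. *there are numbers $\mu_i>0$ such that, for all $i,j$ and every configuration $\omega$ of $W$,*

$$\pi_0(x_a=i,\ x_b=j,\ x_{S\setminus W}=0,\ x_W=\omega)=\mu_i\,[i=j].$$

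*Proof.* **Step 1: completing the system.** Take the system of Lemma 3.8. For each free variable $v\notin X$ that is not missing, add the one-variable equation $x_v$ with base $\{v\}$. Conditions (S1) and (S2), the set of missing variables, and the conclusions of Lemma 3.8 are unchanged. Now every free variable is missing or lies in $X$.

If a missing variable $s$ has a spouse $y$, it has no other arrowhead. We let $x_s$ equal a uniform hidden variable on $s\leftrightarrow y$. Then $y$ can use $x_s$ just as it uses a parent. From now on we count $s$ as a parent of $y$, and no longer as a spouse. With this convention, Lemma 3.8 gives the following.

> Every child of a missing variable is free and lies in $X$. Its parents lie outside $X$, and each of its spouses lies in a base.

**Step 2: sorting the missing variables.** Call a child of a missing variable a *gate* if it has at least two parents.

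- A missing variable is of the *first kind* if it is a parent of a gate.
- Another missing variable $s$ is of the *second kind* if it has a child $y_s$ that has a spouse $u_s$. Fix one such pair. Then $s$ is the only parent of $y_s$. We say that $s$ is *attached* to the equation whose base contains $u_s$.
- Let $W$ consist of the remaining missing variables in $T$.

Let $s\in W$. The only arrowhead at a child of $s$ comes from $s$. Thus the second variable of a path from $s$ is never a collider, and all neighbours of $s$ are adjacent to it. Since $s\in T$, we can fix two such neighbours $v_s,v'_s$. They lie in $X$.

**Step 3: the distributions.** For $0<\varepsilon<1$ and a positive integer $c$, let $\nu_c$ be the distribution on $\mathbb Z_d$ proportional to $(1,\varepsilon^c,\dots,\varepsilon^c)$.

Give each one-variable equation the *strength* $c=1$. List the other equations and the gates in any order. Give each a strength larger than the sum of $c+1$ over all strengths $c$ assigned before it.

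Generate the variables by the following rules.

(a) Consider an equation $\ell$ with strength $c$ and base $D\ne\emptyset$. Write $\ell=\sum_{v\in D}r_v$, where $r_v$ is $\pm x_v$ plus terms in parents of $v$. Orient a spanning tree of bidirected edges in $D$, and put a uniform hidden variable on each tree edge. Define $x_v$ by

$$r_v=(\text{sum on incoming tree edges})-(\text{sum on outgoing tree edges})+(\text{noise at }v).$$

One variable of $D$ receives noise with distribution $\nu_{c+1}$. There is no other noise except that in rule (c). For an equation with empty base, put the factor $\nu_{c+1}(\ell(x))$ on its undirected edge.

(b) A gate of strength $c$ is uniform if all its parents are $0$. Otherwise it is the sum of its parents plus noise with distribution $\nu_c$.

(c) Let $s$ be of the second kind, attached to an equation of strength $c$. Put a uniform hidden variable $h_s$ on $y_s\leftrightarrow u_s$, and set $x_{y_s}=x_s+h_s$. Add a further, separately drawn term to the noise at $u_s$. Its distribution is $\nu_c$ if $h_s=0$ and $\nu_{c+1}$ otherwise.

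(d) For $s\in W$, put the factors $1+[x_s=x_{v_s}]$ and $2-[x_s=x_{v'_s}]$ on the two chosen edges. Both are multiples of doubly stochastic matrices. On a directed edge, such a factor serves as the conditional distribution of the child.

(e) All conditional distributions and factors not yet specified are constant.

No variable receives two conditional distributions. Indeed, rules (b)–(d) define only free variables. A gate has several parents, while $y_s$ and each child of an $s\in W$ have $s$ as their only parent. A variable in $W$ has at most one parent. Also, the edge $y_s\leftrightarrow u_s$ is in no spanning tree, since $y_s$ is free. By Theorem 2.1 we obtain $\pi_\varepsilon\in\mathcal M(\mathcal H)$.

We now sum out the hidden variables. Rule (c) forces $h_s=x_{y_s}-x_s$. In rule (a), the differences between incoming and outgoing sums are uniform over all vectors in $\mathbb Z_d^D$ with sum zero. Therefore

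$$\pi_\varepsilon(x)\ \propto\ \prod_{\ell}f_\ell(x)\prod_{\text{gates }y}g_y(x)\prod_{s\in W}\bigl(1+[x_s=x_{v_s}]\bigr)\bigl(2-[x_s=x_{v'_s}]\bigr).\tag{1}$$

Here $g_y$ is the conditional distribution in rule (b). For a non-empty base, $f_\ell(x)$ is the probability that the total noise in the base equals $\ell(x)$, given the values $h_s$. For an empty base it is the factor in rule (a).

If $\ell$ has strength $c$, then as $\varepsilon\to0$:

- $f_\ell(x)\to1$ if $\ell(x)=0$;
- $f_\ell(x)$ has exact order $\varepsilon^{c}$ if $\ell(x)\neq0$ and $x_{y_s}=x_s$ for some attached $s$;
- $f_\ell(x)$ has exact order $\varepsilon^{c+1}$ otherwise.

All factors are positive and converge. Each factor of strength $c$ lies between a positive constant times $\varepsilon^{c+1}$ and $1$.

**Step 4: proof of claim 1.** Let $s\in S$ occur in an equation or be of the first kind, and fix a value $i$. The strongest factor of (1) involving $x_s$ belongs either to an equation with at least two variables or to a gate with parent $s$. Let $c$ be its strength.

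For an equation, choose the other variables so that $\ell(x)=0$ exactly when $x_s=i$. For a gate, set another parent to $1$, and set the gate to the sum of its parents with $x_s=i$. In either case the factor tends to $1$ at $x_s=i$ and is $O(\varepsilon^c)$ at all other values. The conditional odds of any other value against $i$ are therefore

$$O\bigl(\varepsilon^{\,c-\sum(c'+1)}\bigr),$$

where the sum is over the strengths of the weaker factors. The exponent is positive, so $s$ is anchored.

Let $s$ be of the second kind, attached to $\ell$. Then $f_\ell$ is the only factor involving $x_s$. Set $x_{y_s}=i$, and set $x_{y_{s'}}\ne x_{s'}$ for every other attached $s'$. These variables are distinct and free, so we can still choose a variable in the base to make $\ell(x)\ne0$. Now $f_\ell$ has order $\varepsilon^c$ at $x_s=i$ and order $\varepsilon^{c+1}$ elsewhere. So $s$ is anchored.

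Finally, $s\in W$ occurs only in its two factors from rule (d). Given $x_{v_s}=j$ and $x_{v'_s}=0$, its conditional distribution is proportional to $i\mapsto(1+[i=j])(2-[i=0])$. These $d$ vectors are linearly independent, so $s$ is regular.

**Step 5: proof of claim 2.** By (S1), and because gates have no parents in $X$, the product in (1) has a positive limit at each configuration $i\cdot\mathbf 1_X$. Thus $\pi_\varepsilon$ converges to the normalised limit $\pi_0$ of this product.

Suppose $\pi_0(x)>0$ and $x_{S\setminus W}=0$. All equations vanish at $x$, and none involves $W$. By (S2), $x$ is constant on $X$. For each $s\in W$, the two factors from rule (d) then have product $2$, whatever the value of $x_s$. No other factor involves $W$.

The probability in claim 2 is therefore zero for $i\neq j$ and does not depend on $\omega$. For $i=j$ it is positive, as the configuration $i\cdot\mathbf 1_X$ shows. □

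### 3.4. Direct characterisation

**Theorem 3.10.** *Let all variables have $d\ge2$ values. Let $\mathcal G$ be an ancestral graph, and let $\mathcal I$ be a set of statements whose conditioning sets contain no isolated variable of $\mathcal G$. Then*

$$\mathcal R(\mathcal G)\subseteq\mathcal R(\mathcal I)\iff\text{every statement of }\mathcal I\text{ survives in }\mathcal G.$$

*In particular, if $\mathcal G$ has no isolated variable and $\mathcal G'$ is any ancestral graph over $N$, then $\mathcal R(\mathcal G)\subseteq\mathcal R(\mathcal G')$ if and only if every statement of $\mathcal I(\mathcal G')$ survives in $\mathcal G$.*

*Proof.* If all statements survive, the inclusion follows from Lemma 3.4.

Suppose $\langle U,V|Z\rangle\in\mathcal I$ does not survive, and put $S=Z^\circ$. There are $u\in U$ and $v\in V$ such that $a=u^\circ$ and $b=v^\circ$ lie outside $S$ and are equal or joined by a path active given $S$. Let $T$ be the set of variables in $Z$ that form bunches by themselves. By (B3), Proposition 3.9 applies to $\mathcal H=\mathcal G^\circ$ and $T$.

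Put $\kappa_\varepsilon=\pi_\varepsilon^+$, which lies in $\mathcal M(\mathcal G)$ by Lemma 3.4. Each variable of $Z\setminus T$ has an exact copy and takes all its values, so it is anchored. Hence all of $Z\setminus W$ is anchored and all of $W$ is regular.

Assume that the inclusion holds. Then $\kappa_\varepsilon=C^{(\varepsilon)}\rho_\varepsilon$ with $\rho_\varepsilon\in\mathcal M(\mathcal I)$. By compactness, along some sequence $\varepsilon\to0$ we have $C^{(\varepsilon)}\to C$ and $\rho_\varepsilon\to\rho\in\mathcal M(\mathcal I)$. Thus $\pi_0^+=C\rho$. By Lemma 2.4, $C_z$ is a permutation matrix for $z\in Z\setminus W$ and is invertible for $z\in W$.

Let $A$ be the array obtained from the marginal of $\pi_0^+$ on $\{u,v\}\cup Z$ by applying $C_w^{-1}$ at every $w\in W$. It is also obtained from the corresponding marginal of $\rho$ by applying $C_u$ and $C_v$ and permuting the values in $Z\setminus W$. Since $\langle u,v|Z\rangle$ holds in $\rho$, every matrix $A(\cdot,\cdot,x_Z)$ has rank at most one.

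On the other hand, for $x_{Z\setminus W}=0$, Proposition 3.9 gives

$$A(\cdot,\cdot,x_Z)=\operatorname{diag}(\mu_0,\dots,\mu_{d-1})\prod_{w\in W}(C_w^{-1}\mathbf 1)(x_w),$$

where $\mathbf 1$ is the all-ones vector. Each vector $C_w^{-1}\mathbf 1$ is non-zero. For a suitable $x_W$ this matrix has rank $d\geq 2$, a contradiction. □

**Corollary 3.11.** *If every variable has at least two neighbours in $\mathcal G$, then $\mathcal R(\mathcal G)\subseteq\mathcal R(\mathcal G')$ if and only if $\mathcal I(\mathcal G')\subseteq\mathcal I(\mathcal G)$.*

*Proof.* Here $\mathcal G^\circ=\mathcal G$, so the surviving statements are those of $\mathcal I(\mathcal G)$. □

**Remark 3.12.** The refutation is stable, because $\mathcal R(\mathcal I)$ is closed. If the inclusion fails for a structure $\mathcal P$, then a non-empty open set of strictly positive conditional distributions and channels for $\mathcal P$ gives records outside $\mathcal R(\mathcal I)$.

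### 3.5. Local transformations

An arrow $u\to v$ of a dag is *covered* if the parents of $v$ are $u$ and the parents of $u$. Consider four transformations of dags.

- *Reversal* of a covered arrow.
- *Addition* of an arrow that creates no directed cycle.
- *Exchange:* if $w$ has no children and its only parent is $t$, swap the names $w$ and $t$.
- *Transfer:* for such $w$ and $t$, choose some other children of $t$ and replace their parent $t$ by $w$.

Chickering's theorem [7, Theorem 4] says that if $\mathcal I(\mathcal Q)\subseteq\mathcal I(\mathcal P)$, then reversals and additions lead from $\mathcal P$ to $\mathcal Q$. Under misclassification, the other two transformations complete the list.

**Theorem 3.13.** *Let all variables have $d\ge2$ values. Let $\mathcal P,\mathcal P'$ be structures over $N$, where $\mathcal P$ has no isolated variable. Fix an order of $N$ consistent with the arrows of $\mathcal P'$. Let $\mathrm{pre}(v)$ be the set of predecessors of $v$, and $\mathrm{pa}(v)$ its set of parents in $\mathcal P'$. The following are equivalent.*

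1. *$\mathcal R(\mathcal P)\subseteq\mathcal R(\mathcal P')$.*
2. *For each $v$ with $\mathrm{pre}(v)\ne\mathrm{pa}(v)$, the statement $\langle v,\mathrm{pre}(v)\setminus\mathrm{pa}(v)\,|\,\mathrm{pa}(v)\rangle$ survives in $\mathcal P$.*
3. *Reversals, additions, exchanges and transfers lead from $\mathcal P$ to $\mathcal P'$.*

*In particular, at most $|N|$ separation tests decide the inclusion, in polynomial time.*

*Proof.* Condition 1 implies condition 2 by Theorem 3.10.

Assume condition 3. Reversals and additions do not decrease $\mathcal M$. Before an exchange or a transfer, any recorded distribution can be produced with $x_w=x_t$, by moving the conditional distribution of $w$ into its channel. Such a distribution also factorises according to the new dag. This proves condition 1.

Assume condition 2. By reversals and exchanges, arrange that the centre of each bunch of $\mathcal P$ is its first member in the fixed order, and that the other members are children of the centre.

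A non-centre $v$ has a predecessor in its own bunch. Its statement can survive only if $\mathrm{pa}(v)$ contains a member of that bunch. Select one such arrow of $\mathcal P'$.

Let $\mathcal Q$ be the dag on the centres in which $t$ has parents $\mathrm{pa}(t)^\circ$. By condition 2, these parents separate $t$ in $\mathcal P^\circ$ from the other earlier centres. These statements generate $\mathcal I(\mathcal Q)$ under the semigraphoid rules, and $\mathcal I(\mathcal P^\circ)$ is closed under those rules [15]. Hence $\mathcal I(\mathcal Q)\subseteq\mathcal I(\mathcal P^\circ)$.

Use Chickering's theorem to transform $\mathcal P^\circ$ into $\mathcal Q$. The non-centres have no children, so they do not affect these steps. For each arrow $t'\to t$ of $\mathcal Q$, select one arrow of $\mathcal P'$ from the bunch of $t'$ to $t$.

Now process the non-centres from last to first. When $w$ is reached, it still has no children and its only parent is $w^\circ$. The heads of the selected arrows out of $w$ are still children of $w^\circ$. Transfer them to $w$. The resulting dag consists exactly of the selected arrows, and additions complete it to $\mathcal P'$. □

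### 3.6. Isolated variables

The record of an isolated variable carries no information about the others. Another structure can therefore use its true value freely and then erase it with a channel. This makes the inclusion problem much harder.

Let $\mathcal P'$ be a dag with distinguished parentless variables $s_1,\dots,s_k$ and pairwise disjoint non-empty sets $T_1,\dots,T_k$ of further variables. A *code* expresses each variable other than the $s_i$ as a function of its parents, so that $x_t=x_{s_i}$ for every $t\in T_i$, whatever the values of $s_1,\dots,s_k$. Let $\mathcal P$ be the dag over the same variables whose only arrows are $s_i\to t$ for $t\in T_i$.

**Theorem 3.14.** *For these dags, $\mathcal R(\mathcal P)\subseteq\mathcal R(\mathcal P')$ if and only if a code with $d$ values exists. Consequently, when isolated variables are allowed, inclusion of recorded models is NP-hard for $d=2$, and it is undecidable whether inclusion holds for some $d\ge2$.*

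*Proof.* Suppose a code exists. Under $\mathcal P'$ we can give the $s_i$ arbitrary independent distributions and make each $t\in T_i$ a copy of $s_i$. Channels with equal columns give the remaining records arbitrary independent distributions. The inclusion follows from Lemma 3.4.

Conversely, assume the inclusion. Take the distribution in $\mathcal M(\mathcal P)$ in which all variables are uniform and each $t\in T_i$ is a copy of $s_i$. Write it as $C\rho$ with $\rho\in\mathcal M(\mathcal P')$. By Lemma 2.4 the channels of the $s_i$ and their copies are permutations, and after relabelling values they are identities.

For each variable other than the $s_i$ and each configuration of its parents, select a value of positive probability in a factorisation of $\rho$. Any values of the $s_i$ then extend to a configuration of positive probability, in which $x_t=x_{s_i}$ for $t\in T_i$. So the selected values form a code.

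For NP-hardness we use the colouring construction of [17]. Take an undirected graph $\Gamma$ with at least one edge, and let $k=2$. Each vertex of $\Gamma$ becomes a variable with parents $s_1,s_2$. For each edge, add a member of $T_1$ and a member of $T_2$, both with the ends of that edge as parents.

Two binary functions determine $(x_{s_1},x_{s_2})$ exactly when they split the four configurations into pairs in two different ways. There are three such splittings. Thus a binary code exists if and only if $\Gamma$ is 3-colourable.

Finally, Li [18] proved that it is undecidable whether an acyclic network with given demands has a code over some common finite alphabet with at least two letters. Making each message, link and demand a variable puts that problem in the present form. A message that nobody demands can be given a child that demands it. □

## 4. Equivalence problem

The difficulty caused by isolated variables disappears when both inclusions are required. To compare two contracted graphs, we identify each centre with its bunch.

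**Theorem 4.1.** *Let all variables have $d\ge2$ values, and let $\mathcal G,\mathcal G'$ be ancestral graphs over $N$. Then $\mathcal R(\mathcal G)=\mathcal R(\mathcal G')$ if and only if they have the same bunches and their contracted graphs are equivalent.*

*Proof.* Sufficiency follows from Lemma 3.4. For necessity, assume that the recorded models are equal and $|N|\geq2$.

The statement $\langle v,N\setminus\{v\}|\emptyset\rangle$ survives in a graph exactly when $v$ is isolated in it. By Theorem 3.10 the two graphs have the same isolated variables. Hence every statement induced by either graph survives in the other, provided its conditioning set has no isolated variable.

Let $w$ be a leaf of $\mathcal G'$ with neighbour $t$. We claim that $w$ and $t$ lie in one bunch of $\mathcal G$. This is clear if $N=\{w,t\}$. Otherwise $\langle w,N\setminus\{w,t\}|t\rangle$ survives in $\mathcal G$.

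Suppose $w^\circ\neq t^\circ$ in $\mathcal G$. The disjointness required in Definition 3.2 forces $w$ to form a bunch by itself. By (B3), it has two neighbours in $\mathcal G^\circ$. Thus either $w$ is adjacent to a centre other than $t^\circ$, or a path of length two from $w$ has the collider $t^\circ$. In both cases there is a path from $w$ to another centre that is active given $t^\circ$, a contradiction.

So every bunch of $\mathcal G'$ lies in a bunch of $\mathcal G$. By symmetry the bunches coincide.

Take a statement induced by $(\mathcal G')^\circ$ that involves no isolated variable of $\mathcal G'$. By (B1) it belongs to $\mathcal I(\mathcal G')$, so it survives in $\mathcal G$. This means that it is induced by $\mathcal G^\circ$. The converse holds by symmetry, and the common isolated variables have no effect on active paths. Hence the contracted graphs are equivalent. □

**Corollary 4.2.** *Two structures $\mathcal P,\mathcal P'$ have the same recorded model if and only if some permutation of $N$ that preserves every bunch of $\mathcal P$ maps the non-trivial sets of $\mathcal P$ onto those of $\mathcal P'$. If $\mathcal P$ has no leaves, this happens exactly when $\mathcal P$ and $\mathcal P'$ are equivalent.*

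*Proof.* The non-trivial sets of $\mathcal P$ are those of $\mathcal P^\circ$, together with $\{w\}$ and $\{w,w^\circ\}$ for each non-centre $w$. If the recorded models agree, apply Theorem 4.1 and exchange the two centres in each bunch. Conversely, renaming variables within bunches preserves the recorded model by Lemma 3.4, and so does passing to an equivalent structure. □

In particular, the connection set, the F-condition set and the strong core of [3] are determined by the recorded model up to renaming within bunches. For trees, Corollary 4.2 gives the classes found in [8, 9].

**Remark 4.3.** Distinct recorded models may share an open set. For $d=2$, the recorded model of the chain $\{u,v\},\{v,w\}$ consists of the mixtures of two product distributions, and it has full dimension [19]. No polynomial equation separates it from the model of the single column $\{u,v,w\}$. The two models differ only by inequalities, which our proof uses through Lemma 2.4.

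**Remark 4.4.** Some restriction on the numbers of values is necessary. Suppose $u$ and $w$ have $d$ values and $v$ has $d^2$. The true value of $v$ can then encode the pair $(x_u,x_w)$, so the same chain produces every recorded distribution.

## 5. Conclusion

For variables with a common number of values, unknown independent misclassification changes the equivalence of structures in exactly one way: a leaf can be exchanged with its neighbour. When the included structure has no isolated variable, inclusion requires only one further transformation, the transfer of children to a leaf. The direct criteria hold for all ancestral graphs, including those with binary variables. With isolated variables, inclusion is at least as hard as network coding.

We have not treated variables with different numbers of values, nor the sample sizes needed to detect that an inclusion fails.
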